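# Two-Sided Risk Bounds for Averaged and Voted On-Line Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the risk of the average hypothesis of any on-line algorithm can be estimated from its own i.i.d. training sample. For Lipschitz losses, convex or not, on a bounded convex decision space, the estimate satisfies Hoeffding- and Bernstein-type bounds like those for a fresh test set of the same size. We also determine, up to constant factors, the minimax mean squared error for losses with a given concave modulus of continuity, for binary majority votes with a given margin profile, and for every fixed combining rule when predictions and labels range over finite sets.

## 1 Introduction

An on-line algorithm run on $n$ i.i.d. examples produces an ensemble of hypotheses, and one usually deploys their average $\overline H$ or their majority vote. We ask whether the training sample reveals the risk of the deployed predictor itself, with no assumption on the algorithm. For Lipschitz losses, normalized as in Section 2, we give a statistic $C_n$ such that, with probability at least $1-\delta$,

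$$\bigl|\mathrm{risk}(\overline H)-C_n\bigr|\le 3\sqrt{\frac{C_nA}{n}}+\frac{2A}{n},\qquad A=\ln\frac{2\,(2+\ln(1+nC_n))^2}{\delta}.$$

At fixed confidence the error is $O(1/n)$ whenever $nC_n=O(1)$. This can happen even if every member of the ensemble has constant risk.

Cesa-Bianchi and Gentile [4] prove an upper bound of this shape in terms of the average on-line loss $M_n$. They control the average risk of the ensemble and pass to $\overline H$ by Jensen's inequality. That step requires convexity, works in one direction only, and discards whatever is gained by averaging. We replace it by an identity. After some of the hypotheses have predicted on an example, part of the final loss has become unavoidable. The increments of this part are nonnegative, can be tested on examples that have not yet arrived, and add up to the loss of $\overline H$.

The same device handles rougher losses. For Hölder losses of exponent $\alpha$, the best worst-case mean squared error has order $1/n$ if $\alpha>1/2$, order $(\ln n)/n$ if $\alpha=1/2$, and order $n^{-2\alpha}$ if $\alpha<1/2$. For a binary majority vote, the answer depends on the probability of losing the vote narrowly, and a bounded margin density gives $(\ln n)/n$. Our lower bounds apply to all functions of the sample. In particular, they cover procedures that know the algorithm and rerun it, such as cross-validation.

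On-line to batch conversion goes back to Littlestone [14]. Progressive validation [2] estimates the risk of a randomly drawn member of the ensemble, which is also the quantity controlled by the martingale bounds of [1, 3, 4, 17]. Van der Hoeven et al. [10] get sharper upper bounds for exp-concave losses by modifying the losses shown to the learner. Moment bounds for votes [8] are also upper bounds, and need not approach the true risk. The closest work we know is the cram method of Jia, Imai and Li [12], which tests each change of a learned policy on the remaining data. They prove consistency and asymptotic normality when successive policies differ by $O(t^{-1-\epsilon})$, a condition that running averages need not satisfy. Section 3 uses an estimator of their form.

**Notation.** The examples $Z_t=(X_t,Y_t)\in\mathcal X\times\mathcal Y$ are i.i.d. with law $P$, and $Z^t=(Z_1,\dots,Z_t)$. Hypotheses map $\mathcal X$ to a decision space $\mathcal D$. An on-line algorithm is any procedure that produces $H_0,\dots,H_{n-1}$ with $H_t$ determined by $Z^t$. The loss satisfies $0\le\ell\le1$, and $\mathrm{risk}(h)=\int\ell(h(x),y)\,dP$. We write $M_n=\frac1n\sum_t\ell(H_{t-1}(X_t),Y_t)$. For a sample-dependent function $g$, the symbol $Pg$ denotes its mean over a fresh example, while $\mathbb E$ and $\mathbb P$ refer to the sample. All functions are assumed measurable.

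## 2 A bound on the risk of the average hypothesis

A *combining rule* is a fixed map $\Phi$ from $\mathcal D^n$ to a set of decisions on which the loss is defined. It yields the hypothesis $\widehat H(x)=\Phi(H_0(x),\dots,H_{n-1}(x))$, whose loss on $z=(x,y)$ we denote by $F(z)$. For $0\le t\le n$, define the *committed loss*

$$f_t(z)=\inf_{p_{t+1},\dots,p_n\in\mathcal D}\ell\bigl(\Phi(H_0(x),\dots,H_{t-1}(x),p_{t+1},\dots,p_n),\,y\bigr).\tag{1}$$

Then $f_0\le f_1\le\dots\le f_n=F$, and $f_t$ is determined by $Z^{t-1}$. Our statistic is

$$C_n=\sum_{t=1}^n\bigl(f_t(Z_t)-f_{t-1}(Z_t)\bigr).$$

We need a standard empirical Bernstein inequality (see [5, 7] for the method). We include the proof to fix the constants. Let $A_\delta(w)=\ln\bigl(2(2+\ln(1+w))^2/\delta\bigr)$.

**Lemma 1** *Let $g_1,\dots,g_n$ take values in $[0,b]$, with $g_t$ determined by $Z^{t-1}$. Let $W=\sum_tg_t(Z_t)^2$, $0<\delta\le1$ and $A=A_\delta(W/b^2)$. With probability at least $1-\delta$,*

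$$\Bigl|\sum_{t=1}^n\bigl(g_t(Z_t)-Pg_t\bigr)\Bigr|\le3\sqrt{WA}+2bA.$$

*Proof.* Rescale so that $b=1$, and call the sum $S$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, successive conditioning gives $\mathbb Ee^{\lambda S-\lambda^2W}\le1$ for $|\lambda|\le1/2$. Apply Markov's inequality with $\lambda=\pm2^{-j}$ and take a union bound. With probability at least $1-\delta$,

$$|S|\le2^{-j}W+2^j\ln\frac{2j(j+1)}{\delta}\qquad\text{for all }j\ge1.$$

If $W\le4A$, take $j=1$. Otherwise take $j$ with $2^j\le\sqrt{W/A}<2^{j+1}$, so that $j\le\ln(1+W)$. In both cases the logarithm is at most $A$, and the claim follows. ∎

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0<\omega(1)$ that is constant on $[1,\infty)$. We call the loss *$\omega$-regular* if $\mathcal D$ is a convex set of diameter at most 1 in a normed space and, for all $p,p',y$,

$$|\ell(p,y)-\ell(p',y)|\le\omega(\|p-p'\|),\qquad\inf_{p\in\mathcal D}\ell(p,y)=0.$$

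The second condition is a normalization, since a nonzero infimum is a fixed function of the label whose mean can be estimated directly. A *normalized Lipschitz* loss is one that is $\omega$-regular for $\omega(u)=\min\{u,1\}$.

**Lemma 2** *If the loss is $\omega$-regular and $\Phi$ is the average, then $f_0=0$ and $0\le f_t-f_s\le\omega((t-s)/n)$ for $s\le t$.*

*Proof.* Let $S_t=H_0(x)+\dots+H_{t-1}(x)$. By convexity of $\mathcal D$,

$$f_t(z)=\inf_{p\in\mathcal D}\ell\Bigl(\frac{S_t+(n-t)p}{n},\,y\Bigr).\tag{2}$$

For fixed $p$, the arguments at times $t$ and $s$ differ by $\frac1n\sum_{i=s+1}^t(H_{i-1}(x)-p)$, whose norm is at most $(t-s)/n$. Take infima over $p$. ∎

**Theorem 3** *For every on-line algorithm and every normalized Lipschitz loss, the hypothesis $\overline H=\frac1n\sum_tH_{t-1}$ satisfies $\mathbb EC_n=\mathbb E\,\mathrm{risk}(\overline H)$ and, for all $\varepsilon>0$,*

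$$\mathbb E\bigl(C_n-\mathrm{risk}(\overline H)\bigr)^2\le\frac1{4n},\qquad\mathbb P\bigl(|C_n-\mathrm{risk}(\overline H)|\ge\varepsilon\bigr)\le2e^{-2n\varepsilon^2}.$$

*Moreover, with $A=A_\delta(nC_n)$ and with probability at least $1-\delta$,*

$$|C_n-\mathrm{risk}(\overline H)|\le3\sqrt{C_nA/n}+2A/n.$$

*Proof.* Let $g_t=f_t-f_{t-1}$. By Lemma 2, $0\le g_t\le1/n$ and $\sum_tPg_t=PF=\mathrm{risk}(\overline H)$. Hence

$$C_n-\mathrm{risk}(\overline H)=\sum_{t=1}^n\bigl(g_t(Z_t)-Pg_t\bigr).$$

The terms are martingale differences, each confined, given the past, to an interval of length $1/n$. This gives the mean and the variance, and the Azuma–Hoeffding inequality gives the first tail bound. The second is Lemma 1 with $b=1/n$ and $W\le C_n/n$. ∎

The constant $1/4$ is asymptotically optimal. Indeed, for a fixed hypothesis with Bernoulli loss, the minimax mean squared error is $1/(4(1+\sqrt n)^2)$ [9].

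If the loss is affine in the prediction, then $C_n=M_n$. In general the two can be far apart. Take the absolute loss on $[0,1]$, labels equal to $1/2$, and an even number of hypotheses alternating between the constants 0 and 1. Then $M_n=1/2$, whereas $C_n=\mathrm{risk}(\overline H)=0$.

For scalar predictions, (2) is a minimization over an interval. Thus $C_n$ can be accumulated during the run when $n$ is known. Spreading a terminal cost over time in this way resembles potential-based shaping in reinforcement learning [15].

## 3 Testing the increments on the remaining sample

Without the Lipschitz condition an increment may be large, and one example is too few to test it. Following [12], we test it on all the remaining examples:

$$R_n=f_0+\sum_{t=1}^n\frac1{n-t+1}\sum_{s=t}^n(f_t-f_{t-1})(Z_s).\tag{3}$$

The next proposition allows any sequence of forecasts $f_t$ of the final loss. Its weights are familiar from the last-iterate analysis in [16].

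**Proposition 4** *Let $f_0$ be a constant, let each $f_t$ be bounded and determined by $Z^{t-1}$, and let $f_n=F$. Then $\mathbb ER_n=\mathbb E\,\mathrm{risk}(\widehat H)$ and*

$$\mathbb E\bigl(R_n-\mathrm{risk}(\widehat H)\bigr)^2\le\mathbb E\,P\left[\frac{(F-f_0)^2}{n}+\sum_{k=1}^{n-1}\frac{(F-f_{n-k})^2}{k(k+1)}\right].\tag{4}$$

*Proof.* Put $a_t=f_t-f_{t-1}$ and $g_s=\sum_{t\le s}a_t/(n-t+1)$. Then $g_s$ is determined by $Z^{s-1}$, and $\sum_sg_s=F-f_0$. Therefore $R_n-\mathrm{risk}(\widehat H)=\sum_s(g_s(Z_s)-Pg_s)$. This has mean zero and second moment at most $\mathbb EP\sum_sg_s^2$. Pointwise,

$$\sum_{s=1}^ng_s^2=\sum_{t,u}\frac{a_ta_u\,(n-\max\{t,u\}+1)}{(n-t+1)(n-u+1)}=\sum_{t,u}\frac{a_ta_u}{n-\min\{t,u\}+1}.$$

Substitute

$$\frac1{n-m+1}=\frac1n+\sum_{k=1}^{n-1}\frac{\mathbf 1\{m>n-k\}}{k(k+1)}$$

with $m=\min\{t,u\}$, and sum over $t$ and $u$. The result is the bracket in (4). ∎

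We first apply this to the average hypothesis. For a modulus $\omega$, let

$$\psi(r)=\sum_{k=1}^\infty\frac{\min\{r,\omega(k/n)\}^2}{k(k+1)}.$$

**Theorem 5** *Let the loss be $\omega$-regular, and let $R_n$ be formed from the committed losses (2). For every on-line algorithm and every $r\ge\max\{\mathbb E\,\mathrm{risk}(\overline H),\,\omega(1/n)\}$,*

$$\mathbb E\bigl(R_n-\mathrm{risk}(\overline H)\bigr)^2\le5\,\psi(r).$$

*Proof.* By Lemma 2, $F\le\omega(1)$ and $0\le F-f_{n-k}\le\min\{F,\omega(k/n)\}$. Since $1/n=\sum_{k\ge n}1/(k(k+1))$, the bracket in (4) is at most $\psi(F)$. As $\mathbb EPF\le r$, it suffices to show that

$$\psi(u)\le(1+4u/r)\,\psi(r)\qquad\text{for all }u\ge0.$$

This is clear if $\omega\le r$ everywhere. Otherwise, let $K\ge1$ be the largest integer with $\omega(K/n)\le r$. The terms of $\psi(u)$ with $k\le K$ sum to at most $\psi(r)$. For $k>K$, concavity gives $\omega(k/n)\le rk/K$, so these terms sum to at most

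$$\int_0^\infty\min\{u/x,\,r/K\}^2\,dx=2ur/K.$$

Finally, $\psi(r)\ge r^2/(K+1)\ge r^2/(2K)$. ∎

The estimator uses neither $\omega$ nor $r$. For $\omega(u)=u^\alpha$ on $[0,1]$ and $n^{-\alpha}\le r\le1$, we have, with constants depending on $\alpha$,

$$\psi(r)\asymp\begin{cases}r^{2-1/\alpha}/n&\text{if }1/2<\alpha\le1,\\ \ln(2nr^2)/n&\text{if }\alpha=1/2,\\ n^{-2\alpha}&\text{if }0<\alpha<1/2.\end{cases}$$

In general, $n\psi(1)$ is within a factor 4 of $\int_{1/n}^\infty\omega(u)^2u^{-2}\,du$.

We turn to the majority vote. Let $\mathcal D=\mathcal Y=\{0,1\}$, use the zero-one loss, and let $n=2q-1$. Write $N_t(z)$ for the number of hypotheses among $H_0,\dots,H_{t-1}$ that err on $z$. The committed loss is $\mathbf 1\{T(z)\le t\}$, where $T(z)=\min\{t:N_t(z)=q\}$ is the time at which the vote is lost, and $T=\infty$ if it is won. For $k\ge1$, define

$$R^{(k)}=\sum_{s=1}^n\frac{\mathbf 1\{T(Z_s)\le\min\{s,\,n-k+1\}\}}{n-T(Z_s)+1},\tag{5}$$

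where terms with zero numerator are zero. A training error counts only if the vote was lost before that example arrived, and it is then reweighted as in [11]. For $k=1$ this is (3). Larger $k$ discards the votes lost near the end.

The *deficit* $d(z)=N_n(z)-q+1$ of a lost vote is the number of predictions that must change to win it. A *margin profile* is a nondecreasing function $\varphi:\{0,1,\dots\}\to[0,1]$ with $\varphi(0)=0$ that is constant from $q$ on. A run *obeys* $\varphi$ if $\mathbb E\bigl[P(1\le d\le i)^2\bigr]\le\varphi(i)^2$ for all $i$. Put

$$\chi_k(\varphi)=\varphi(k-1)^2+\sum_{i\ge k}\frac{\varphi(i)}{i(i+1)}.$$

For $k\le n$, let $W_k$ be the sum of the squares of the terms in (5). Let $U_k$ be the fraction of the last $k$ examples on which neither label gets $q$ votes from $H_0,\dots,H_{n-k}$.

**Theorem 6** *Let $\widehat H$ be the majority vote of any on-line algorithm, with binary labels and $n$ odd. If the run obeys $\varphi$, then for every $k\ge1$,*

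$$\mathbb E\bigl(R^{(k)}-\mathrm{risk}(\widehat H)\bigr)^2\le2\chi_k(\varphi).$$

*With no margin assumption, for each $k\le n$ and $A=A_{\delta/2}(n)$, with probability at least $1-\delta$,*

$$|R^{(k)}-\mathrm{risk}(\widehat H)|\le3\sqrt{W_kA}+2U_k+7A/k.$$

*Proof.* Write the terms of (5) as $g_s(Z_s)$. Each $g_s$ is determined by $Z^{s-1}$ and takes values in $[0,1/k]$. Also $\sum_sg_s=\mathbf 1\{T\le n-k+1\}$. Hence

$$R^{(k)}-\mathrm{risk}(\widehat H)=\sum_s\bigl(g_s(Z_s)-Pg_s\bigr)-B,\qquad B=P(n-k+1<T\le n).$$

A lost vote has $1\le d\le n-T+1$. It follows that $B\le P(1\le d\le k-1)$ and

$$\sum_sg_s^2=\frac{\mathbf 1\{T\le n-k+1\}}{n-T+1}\le\frac{\mathbf 1\{d\ge1\}}{\max\{k,d\}}=\sum_{i\ge k}\frac{\mathbf 1\{1\le d\le i\}}{i(i+1)}.$$

The first claim follows from $(a-b)^2\le2a^2+2b^2$.

For the second, Lemma 1 bounds the martingale sum by $3\sqrt{W_kA}+2A/k$, except with probability $\delta/2$. Next, $B\le P(E)$, where $E$ is the set of examples on which neither label gets $q$ votes from $H_0,\dots,H_{n-k}$. This set is determined by $Z^{n-k}$. Apply Lemma 1 to $\mathbf 1_E/k$ on the last $k$ examples. Except with probability $\delta/2$,

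$$P(E)\le U_k+3\sqrt{U_kA/k}+2A/k\le2U_k+5A/k.\qquad∎$$

Dividing $\delta$ by $1+\log_2n$ lets us choose $k$ among the powers of two after seeing the data. Since $W_k\le R^{(k)}/k$, we recover a bound of the same form as in Theorem 3 whenever $U_k=0$ for some such $k$ of order $n$.

For the profile $\varphi(i)=(i/q)^\alpha$, $i\le q$, the quantity $\inf_k\chi_k(\varphi)$ has order $1/n$ if $\alpha>1$, order $(\ln n)/n$ if $\alpha=1$, and order $n^{-2\alpha/(1+\alpha)}$ if $0<\alpha<1$. The choice $k=1$ attains the first two rates, and $k\asymp n^{\alpha/(1+\alpha)}$ attains the third.

## 4 The best possible accuracy

Our estimators never evaluate a hypothesis on an example it was trained on. We now show that, in the worst case, doing so gains at most a constant factor, even if the algorithm may be rerun. Call $(y,p_1,\dots,p_n)\in\mathcal Y\times\mathcal D^n$ a *record*, and write $F=\ell(\Phi(p_1,\dots,p_n),y)$ for its loss. An *estimator* is any function of $Z^n$, and it may be tailored to the algorithm.

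The next lemma combines Assouad's hypercube method with an algorithm that keeps switching to features about which the past examples carry no information. Unstable learners were used to defeat leave-one-out estimates in [13].

**Lemma 7** *Let $n=m_1\ge m_2\ge\dots\ge m_J\ge1$, and let $\xi=(\xi_1,\dots,\xi_J)$ have a finitely supported law $\theta$. Suppose $\xi$ determines a record in which $y$ depends only on $\xi_1$, and $p_t$ depends only on the $\xi_j$ with $m_j>n-t$. Put*

$$\Delta_j=\mathbb E_\theta[F\mid\xi_{\le j}]-\mathbb E_\theta[F\mid\xi_{<j}],\qquad v_j=\mathbb E_\theta\Delta_j^2.$$

*Let the numbers $\lambda_j\ge0$ satisfy $m_j\lambda_j^2v_j\le1/4$ and, on the support of $\theta$, $\sum_j\lambda_j|\Delta_j|\le1/2$. Then there are a finite instance space, an on-line algorithm and a finite family of distributions such that:*

*(a) After every run, the record of a fresh example comes from a vector $\xi$ with density $\prod_j(1\pm\frac12\lambda_j\Delta_j)$ relative to $\theta$, for some choice of signs.*

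*(b) Every estimator of $\mathrm{risk}(\widehat H)$ has mean squared error at least $\frac1{16}\sum_j\lambda_j^2v_j^2$ under some distribution in the family.*

*Proof.* A *node* of depth $j\in\{1,\dots,J\}$ is a sequence $\nu=(S_1,\dots,S_j)$ of $n$-element subsets of $\{1,\dots,2n\}$. Its ancestors are its nonempty proper prefixes. An instance consists of *tags* $I_1,\dots,I_J\in\{1,\dots,2n\}$ and a value $x_\nu$ for every node.

Given signs $\sigma_\nu=\pm1$, define $P_\sigma$ as follows. The tags are independent and uniform. The values are drawn in order of depth, independently given the tags and the ancestors' values. If the ancestors of $\nu=(S_1,\dots,S_j)$ have values $\xi_{<j}$, then $x_\nu=\xi_j$ with probability

$$\theta(\xi_j\mid\xi_{<j})\bigl(1+\sigma_\nu\lambda_j\Delta_j(\xi_{\le j})\,\mathbf 1\{I_j\notin S_j\}\bigr).\tag{6}$$

This is a probability law, because $\lambda_j|\Delta_j|\le1/2$ and $\Delta_j$ has conditional mean zero. The label is computed from the value at the depth-one node $(\{1,\dots,n\})$.

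After $n-m_j$ examples, the algorithm picks the lexicographically first set $\widehat S_j$ containing all their $j$th tags. In particular, $\widehat S_1=\{1,\dots,n\}$. Let $\nu_j=(\widehat S_1,\dots,\widehat S_j)$. The hypothesis $H_{t-1}$ predicts $p_t$, computed from the values $\xi_j=x_{\nu_j}$. The nodes it needs have $n-m_j\le t-1$, so they have already been chosen.

Let $\tau_j=\sigma_{\nu_j}$ and $\pi_j=\prod_{i\le j}(1+\frac12\tau_i\lambda_i\Delta_i)$. The tags of a fresh example avoid the sets $\widehat S_j$ independently, each with probability $1/2$. This proves (a) and shows that $\mathrm{risk}(\widehat H)=\Gamma_J$, where $\Gamma_j=\mathbb E_\theta[F\pi_j]$.

Now draw the signs $\sigma_\nu$ independently and uniformly, and include them in $\mathbb E$. The likelihood is a product over nodes, so the $\tau_j$ are independent given $Z^n$. The variables $e_j=\tau_j-\mathbb E[\tau_j\mid Z^n]$ are therefore orthogonal to each other and to every estimator $\widehat R$. By Bessel's inequality,

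$$\mathbb E(\widehat R-\Gamma_J)^2\ge\sum_j\frac{(\mathbb E\,\Gamma_Je_j)^2}{\mathbb Ee_j^2}.\tag{7}$$

The posterior mean of $\tau_j$ depends only on the tags and on the sample values at $\nu_1,\dots,\nu_j$. The signs $\tau_{j+1},\dots,\tau_J$ are independent of these quantities and $\tau_{\le j}$ jointly. Averaging them out gives $\mathbb E\,\Gamma_Je_j=\mathbb E\,\Gamma_je_j$. Moreover,

$$\Gamma_j=\Gamma_{j-1}+\tau_jc_j,\qquad c_j=\tfrac12\lambda_j\mathbb E_\theta[\pi_{j-1}\Delta_j^2]\ge\tfrac38\lambda_jv_j,$$

since $\pi_{j-1}\ge3/4$. Both $\Gamma_{j-1}$ and $c_j$ are functions of $\tau_{<j}$, which is independent of $\tau_j$ given $Z^n$. Hence

$$\mathbb E\,\Gamma_Je_j=\mathbb E\bigl[c_j\,\mathrm{Var}(\tau_j\mid Z^n)\bigr]\ge\tfrac38\lambda_jv_j\,\mathbb Ee_j^2.\tag{8}$$

It remains to bound $\mathbb Ee_j^2$ from below. Condition on the tags and on the sample values at $\nu_1,\dots,\nu_{j-1}$. The sign $\tau_j$ is still uniform. Let $Q_\pm$ be the laws of the sample values at $\nu_j$ given $\tau_j=\pm1$. By the Cauchy–Schwarz inequality, the conditional mean of $e_j^2$ is

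$$\sum\frac{2Q_+Q_-}{Q_++Q_-}\ge\Bigl(\sum\sqrt{Q_+Q_-}\Bigr)^2.$$

The last sum is a product over examples. By (6), the first $n-m_j$ examples contribute 1, as their tags lie in $\widehat S_j$. Each other example contributes at least

$$\mathbb E_\theta\Bigl[\sqrt{1-\lambda_j^2\Delta_j^2}\;\Big|\;\xi_{<j}\Bigr]\ge1-\lambda_j^2\,\mathbb E_\theta[\Delta_j^2\mid\xi_{<j}],$$

evaluated at its own values. Given the tags and averaged over the signs, the values of any one example along the chosen nodes have law $\theta$. Thus $\mathbb Ee_j^2\ge1-2m_j\lambda_j^2v_j\ge1/2$.

By (7) and (8), the mean squared error averaged over $\sigma$ is at least $\frac9{128}\sum_j\lambda_j^2v_j^2$. This proves (b). ∎

For a finitely supported law $\theta$ on records, let $\rho_k=\mathbb E_\theta\mathrm{Var}_\theta(F\mid y,p_1,\dots,p_{n-k})$ for $0\le k<n$, and let $\rho_n=\mathrm{Var}_\theta F$. Define

$$V(\theta)=\frac{\rho_n}{n}+\sum_{k=1}^{n-1}\frac{\rho_k}{k(k+1)}=\sum_{k=1}^n\frac{\rho_k-\rho_{k-1}}{k},\qquad V_n=\sup_\theta V(\theta).$$

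In words, variance that is resolved when $k$ examples remain is charged at rate $1/k$. This quantity determines the minimax error.

**Theorem 8** *Fix a loss and a combining rule.*

*(a) If $\mathcal D$ and $\mathcal Y$ are finite, there is a single unbiased estimator of the form (3) whose mean squared error is at most $V_n$ for every on-line algorithm and every distribution.*

*(b) For arbitrary $\mathcal D$ and $\mathcal Y$, there is an on-line algorithm on a finite instance space for which every estimator of $\mathrm{risk}(\widehat H)$ has mean squared error at least $10^{-6}V_n$ under some distribution.*

*Proof.* (a) Let $f_0$ range over $[0,1]$, and for $0<t<n$ let $f_t$ range over the $[0,1]$-valued functions of $(y,p_1,\dots,p_t)$. The $\theta$-mean of the bracket in (4) is continuous and convex in these forecasts, and linear in $\theta$. Its minimum is $V(\theta)$, attained by conditional expectations. By the minimax theorem, some choice of forecasts makes the bracket at most $V_n$ on every record. Substitute $p_t=H_{t-1}(x)$ and apply Proposition 4.

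(b) Assume $V_n>0$, and choose $\theta$ with $V(\theta)\ge0.9V_n$. Let $m_1=n$ and $m_{j+1}=\lfloor m_j/2\rfloor$, ending with $m_J=1$ and $m_{J+1}=0$. Let $\xi_j$ list the $p_t$ with $m_{j+1}<n-t+1\le m_j$, and include $y$ in $\xi_1$. Then $v_j=\rho_{m_j}-\rho_{m_{j+1}}$ and $V(\theta)\le2\sum_jv_j/m_j$. So the numbers $x_j=v_j/(m_jV_n)$ sum to at least $0.45$.

Suppose two records agree in $\xi_{<j}$ and their losses differ by $b$. The uniform law on this pair shows that $V_n\ge b^2/(4m_j)$. Therefore $|\Delta_j|\le2\sqrt{m_jV_n}$.

Call $j$ *large* if $x_j\ge m_j^{-1/3}/20$. Since $m_j\ge2^{J-j}$, we have $\sum_jm_j^{-1/3}<5$. Hence the $x_j$ with large $j$ sum to at least $0.2$. Set $\lambda_j=1/(90\sqrt{m_jv_j})$ for large $j$, and $\lambda_j=0$ otherwise. For large $j$,

$$\lambda_j|\Delta_j|\le\frac1{45\sqrt{m_jx_j}}\le\frac{m_j^{-1/3}}{10}.$$

Thus Lemma 7 applies, and it gives the lower bound $0.2V_n/(16\cdot8100)>10^{-6}V_n$. ∎

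We finish by showing that the mean squared error bounds of Section 3 are tight. Below, $c>0$ is an absolute constant.

**Corollary 9** *For every modulus $\omega$, every $n$ and every $r\ge\omega(1/n)$, there are an $\omega$-regular loss bounded by $r$ and an on-line algorithm for which every estimator of $\mathrm{risk}(\overline H)$ has mean squared error at least $c\,\psi(r)$ under some distribution.*

*Proof.* Take $\mathcal D=[0,1]$ and a single label, and put $\omega_r=\min\{r,\omega\}$. Let $J$ be maximal with $1+4+\dots+4^J\le n$, so that $4^J>3n/16$. For $0\le j\le J$, let $u_j=\omega_r(4^j/n)$ and $a_j=\frac23(u_j-u_{j-1})$, with $u_{-1}=0$.

For $\beta\in\{0,1\}^{J+1}$, consider the record that ends with $4^J$ copies of $\beta_J$, then $4^{J-1}$ copies of $\beta_{J-1}$, and so on down to $\beta_0$. All earlier predictions are 0. Its average is $p_\beta=\frac1n\sum_j4^j\beta_j$. Let $L_\beta=\sum_ja_j\beta_j$. If $j$ is the largest index at which $\beta$ and $\beta'$ differ, concavity gives

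$$|L_\beta-L_{\beta'}|\le\tfrac23u_j\le\omega_r\bigl(\tfrac23\cdot4^j/n\bigr)\le\omega_r(|p_\beta-p_{\beta'}|).$$

It follows that $\ell(p)=\min_\beta\{L_\beta+\omega_r(|p-p_\beta|)\}$ satisfies $\ell(p_\beta)=L_\beta$. This loss is bounded by $r$, and it is $\omega$-regular because $\omega_r$ is subadditive.

Let the $\beta_j$ be independent fair bits. The bit $\beta_j$ first appears with at most $\frac43\,4^j$ predictions left. Writing $\|a\|^2=\sum_j4^{-j}a_j^2$, we get $V_n\ge\frac3{16}\|a\|^2$. The shifted sequence $(u_{j-1})$ has norm at most $\|u\|/2$, so $\|a\|\ge\|u\|/3$.

By concavity, the terms of $\psi(r)$ with $4^j\le k<4^{j+1}$ sum to at most $3\cdot4^{-j}u_j^2$. Those with $k\ge4^{J+1}$ sum to at most $(16u_J/3)^2\,4^{-J-1}$. Hence $\psi(r)\le11\|u\|^2\le528V_n$, and Theorem 8(b) completes the proof. ∎

Together with Theorem 5, this shows that mean squared error $O(1/n)$ is attainable uniformly over all algorithms and all $\omega$-regular losses if and only if $\int_0^1\omega(u)^2u^{-2}\,du<\infty$.

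**Theorem 10** *For every odd $n$ and every margin profile $\varphi$, there are an on-line binary classification algorithm and a family of distributions under which its runs obey $\varphi$, such that every estimator of the risk of the majority vote has mean squared error at least $c\inf_k\chi_k(\varphi)$ under some member of the family.*

*Proof.* Consider deficits $d_j\in\{1,\dots,q\}$ and weights $w_j\ge0$ such that $\sum_{j:d_j\le i}w_j\le\varphi(i)$ for all $i$. Give each record the label 0, and give it type $j$ with probability $w_j$. With the remaining probability, all its predictions are 0. In a record of type $j$, the last $m_j=2d_j-1$ predictions equal an independent fair bit $\beta_j$, and the earlier ones alternate between 0 and 1. The vote is lost exactly when $\beta_j=1$, and its deficit is then $d_j$.

Apply Lemma 7 with the type as first coordinate and multiplier zero, followed by the bits in decreasing order of $m_j$. The martingale difference of $\beta_j$ is $\pm\frac12$ on type $j$ and zero elsewhere, so its variance is $w_j/4$. The multipliers $\lambda_j=\min\{1,(m_jw_j)^{-1/2}\}$ are therefore admissible. By part (a), the type probabilities are preserved, so all runs obey $\varphi$. Part (b) gives the lower bound $Q/256$, where

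$$Q=\sum_j\min\{w_j^2,\,w_j/m_j\}.$$

It remains to choose the deficits and weights. If $q\varphi(q)<1$, use a single type with deficit $q$ and weight $\varphi(q)$. Then $Q\ge\varphi(q)^2/2\ge\frac12\inf_k\chi_k(\varphi)$.

Otherwise, let $k\le q$ be the smallest integer with $k\varphi(k)\ge1$. Take $d_j=\min\{2^jk,q\}$ for $j=0,1,\dots$, stopping when $q$ is reached. Let $w_0=\varphi(k)$, let $w_j=\varphi(d_j)-\varphi(d_{j-1})$ for $j\ge1$, and put $\Sigma=\sum_jw_j/(2^jk)$.

Minimality of $k$ gives $\varphi(k-1)^2\le2w_0/k\le2\Sigma$. For $i\ge k$ we have $\varphi(i)\le\sum_jw_j\mathbf 1\{i>2^{j-1}k\}$, so the series in $\chi_k(\varphi)$ is at most $2\Sigma$. Thus $\chi_k(\varphi)\le4\Sigma$.

On the other hand, $m_j\le2^{j+1}k$, and $\min\{w^2,w/m\}\ge w/m-1/(4m^2)$ for all $m>0$. Using this with $m=2^{j+1}k$ gives $Q\ge\Sigma/2-1/(12k^2)$. The term $j=0$ alone gives $Q\ge1/(2k^2)$. Hence $\Sigma\le\frac73Q$ and $\chi_k(\varphi)\le10Q$. ∎

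In particular, the profile with $\varphi(i)=1$ for all $i\ge1$ shows that, with no margin condition, the risk of the vote cannot be estimated with uniformly vanishing error.

## 5 Conclusions and open problems

For Lipschitz losses on a bounded convex decision space, an on-line run measures the risk of its average hypothesis as accurately, in the worst case, as a test set of the same size. For rougher losses and for votes, the accuracy is governed by how much of the final loss is still undetermined when few examples remain.

Three questions are left open. The constant in Theorem 8(b) is very small, and we do not know the best one. The committed loss may be hard to compute for nonconvex losses on high-dimensional decision spaces, so an efficient substitute that keeps the fast rate would be useful. Finally, the algorithms in our lower bounds are artificial and know the horizon. We do not know whether the logarithmic cost for votes occurs for a natural algorithm such as the Perceptron.
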